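# Learning Shared Representations from Many Small Tasks with Noisy Labels: The Optimal Number of Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metalearning of a linear representation $\mathbb R^d\to\mathbb R^k$ shared by many halfspace classification tasks with arbitrary feature distributions. With clean labels, $k+2$ samples per task are known to suffice for any accuracy, given enough tasks. We determine the corresponding number for noisy labels. For every fixed $k\ge2$, every $d>k$, and every fixed positive level of Massart noise, excess error $\varepsilon$ requires $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ samples per task, and this many suffice. More generally, with $n$ samples from each of $t$ tasks, the minimax excess error is of order $\log^2n/(n\min\{n,\log t\})$ once $t$ exceeds a fixed polynomial in $n$ and $d$. Under Tsybakov noise with exponent $\alpha\in[0,1]$, the optimal number of samples per task is $\varepsilon^{-(1-\alpha/2)}$ up to one logarithmic factor. This remains so when every task is a single-index model with an unknown monotone link. One algorithm attains all the upper bounds without knowing the noise parameters.

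## 1. Introduction

Many data sets consist of a large number of small, related learning problems. A service may have millions of users, each of whom labels only a few items. No user supplies enough data for an accurate personal classifier, but together the users may reveal which features matter. Metalearning formalizes this situation: the learner uses many tasks to select a representation on which a classifier for a new task can later be trained (Baxter, 2000).

In the basic linear model, a task is a distribution $P$ on $\mathbb R^d\times\{\pm1\}$, and tasks are drawn from an unknown metadistribution $Q$. The learner sees $n$ samples from each of $t$ tasks and aims to solve
$$
\min_{B\in\mathbb R^{k\times d}}\ \mathbb E_{P\sim Q}\ \inf_{w,b}\ \Pr_{(x,y)\sim P}\big[\operatorname{sign}(\langle w,Bx\rangle+b)\ne y\big]
$$
to within $\varepsilon$. Aliakbarpour et al. (2024) ask for the smallest $n$ at which finitely many tasks suffice. They answer the question for noiseless labels, where it is $k+2$ regardless of $\varepsilon$. The reason is geometric. If no halfspace on $Bx$ fits a task, then some $k+2$ labeled points already prove this, and with enough tasks such points are eventually observed.

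This argument needs every label to be correct. As an example, suppose that a user responds according to $\mathbb E[y\mid x]=\phi(\langle w,B^*x\rangle)$, with a personal weight vector $w$ and a personal nondecreasing link $\phi$. The best classifier is still a halfspace on $B^*x$. However, $k+2$ points that no halfspace fits now occur under the correct representation too. For noisy tasks, Aliakbarpour et al. use $O(k\log(1/\varepsilon)/\varepsilon^2)$ samples per task. This leaves a gap between a constant and roughly $\varepsilon^{-2}$. We close it up to constant factors for Massart noise, and up to one logarithmic factor for Tsybakov noise and for unknown monotone links.

## 2. Related Work

**Metalearning with Few Samples per Task.** The closest work is Aliakbarpour et al. (2024), whose model and error criterion we use. Like them, we obtain uniform convergence over representations by counting sign patterns of polynomials. Alon et al. (2024) study empirical risk minimization over finite families of classes in the noiseless case. They show that its limiting error either vanishes at a finite $n$ or is at least of order $1/n$ for infinitely many $n$. For regression and other convex losses, shared subspaces can be learned from small tasks under distributional or regularity assumptions (Tripuraneni et al., 2021; Thekumparampil et al., 2021; Even and Massoulié, 2025). Those results do not cover distribution-free classification.

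**Label Noise.** For a single task and a VC class, empirical risk minimization has excess error $O((\log n/n)^{1/(2-\alpha)})$ under the condition of Tsybakov (2004); see Massart and Nédélec (2006). Hanneke and Xu (2026) study limits of adaptation in multitask learning, and Hanashiro et al. (2026) study bounded noise in multi-distribution learning. In those problems the learner outputs classifiers, whereas ours outputs only a representation. In binary panel models where tasks differ only through an offset, two observations per task identify the common direction under an unknown monotone link and a support condition (Manski, 1987). We show that no fixed number suffices once tasks choose their own direction in a shared plane.

**Polynomial Approximation & Moment Matching.** Unbiased estimation of approximating polynomials, paired with moment-matching lower bounds, is a standard method in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). For learning the distribution of the biases of $t$ coins from $n$ tosses each, Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/n$ and $1/\sqrt{n\log t}$. The quantity $n\min\{n,\log t\}$ in our bounds has the same origin. Our geometric tools are random decompositions of hyperplane arrangements (Clarkson, 1987; Haussler and Welzl, 1987) and the sampling lemma of Gärtner and Welzl (2001).

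**Our Contributions.** We determine the minimax error of metalearning halfspaces under Massart noise, jointly in $n$ and $t$ and up to constant factors. For Tsybakov noise and unknown monotone links we determine it up to logarithmic factors. The upper bound replaces the $k+2$ points of the noiseless argument by a bounded number of regions, each carrying a constant fraction of the excess error. The lower bound conceals one informative point among many noisy ones, which shows that the logarithm under Massart noise is necessary.

## 3. Model & Algorithm

Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences.

### 3.1 The Data Generation Process

Tasks $P_1,\dots,P_t$ are drawn independently from $Q$, and the learner observes $S_j\sim P_j^{\otimes n}$ for each $j\in[t]$. For a task $P$, let $\mu_P$ be the law of $x$, and set
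$$
\theta_P(x)=\mathbb E_P[y\mid x],\qquad \nu_P(E)=\int_E|\theta_P|\,d\mu_P .
$$
For $B\in\mathbb R^{k\times d}$, write $a_B(x)=(Bx,1)\in\mathbb R^{k+1}$. The class $\mathcal F_B$ consists of the classifiers that equal $+1$ on a set $\{\langle u,a_B(x)\rangle\ge0\}$ or $\{\langle u,a_B(x)\rangle>0\}$, and $-1$ elsewhere.

**Definition 1.** Fix $\alpha\in[0,1]$ and $A\ge1$. A task $P$ is *$B$-admissible* if some $f_P\in\mathcal F_B$ satisfies $f_P\theta_P\ge0$ $\mu_P$-almost everywhere, and
$$
\mu_P(E)\le A\,\nu_P(E)^\alpha\quad\text{for all Borel sets }E. \tag{1}
$$

**Assumption 1.** There is $B^*\in\mathbb R^{k\times d}$ such that $Q$-almost every task is $B^*$-admissible.

Thus each task has a Bayes classifier that is a halfspace on $B^*x$. Inequality (1) is Tsybakov's condition. For $\alpha=0$ it imposes nothing. For $\alpha=1$ it is *Massart noise*: at each $x$, the label $f_P(x)$ is flipped with probability at most $(1-1/A)/2$. The case $\alpha=A=1$ is noiseless.

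### 3.2 Problem Setting

The excess error of $B$ on a task, and its average over tasks, are
$$
\Delta(P,B)=\inf_{f\in\mathcal F_B}\Pr_P[f(x)\ne y]-\Pr_P[f_P(x)\ne y]=\inf_{f\in\mathcal F_B}\nu_P(f\ne f_P),\qquad \Delta_Q(B)=\mathbb E_{P\sim Q}\,\Delta(P,B).
$$
Since $\Delta_Q(B^*)=0$, this is also the excess over the best representation.

**Minimax Error.** We define
$$
\mathcal R(n,t)=\inf_{\hat B}\ \sup_Q\ \mathbb E\,\Delta_Q(\hat B),\qquad L=\min\{n,\lceil\log t\rceil\}.
$$
The infimum is over all, possibly randomized, learners with output in $\mathbb R^{k\times d}$. The supremum is over all $Q$ satisfying Assumption 1. The function $\mathcal R$ is nonincreasing in both arguments. Let $n^*(\varepsilon)$ be the least $n$ such that $\mathcal R(n,t)\le\varepsilon$ for some finite $t$.

**Link Functions.** A task is *$B$-monotone* if $\theta_P(x)=\phi_P(\langle w_P,Bx\rangle)$ almost everywhere, for some $w_P$ and some nondecreasing $\phi_P$. We write $\mathcal R_{\rm mon}$ and $n^*_{\rm mon}$ for the quantities above when almost every task must also be $B^*$-monotone. Clearly $\mathcal R_{\rm mon}\le\mathcal R$.

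### 3.3 The Loss Function

We construct a statistic $\Phi_{B,B'}(S)$ that measures the evidence against $B$ in the sample $S$ of one task. A competing representation $B'$ is used to guess the Bayes labels.

**Anchors.** Let $r=r(k)$ be the constant fixed in Appendix A, and put $\ell=r+k+1$. The first $\ell$ feature vectors $x_1,\dots,x_\ell$ of $S$ are the *anchors*. Their labels are not used.

**Cones.** Consider the list $a_B(x_1),\dots,a_B(x_r),e_1,\dots,e_{k+1}$. For every choice of $k$ members $v_1,\dots,v_k$, form the two vectors $\pm u$, where $u$ is defined by $\langle u,v\rangle=\det(v_1,\dots,v_k,v)$ for all $v$. We consider all $(k+1)$-tuples $T$ of these vectors. Counted by their indices, there are
$$
N=\Big(2\binom{r+k+1}{k}\Big)^{k+1}
$$
tuples. A tuple $T$ is *active* if there are no $j\le r$ and $u,u'\in T$ with $\langle u,a_B(x_j)\rangle<0<\langle u',a_B(x_j)\rangle$.

**Guesses.** For a nonempty $I\subseteq\{r+1,\dots,\ell\}$, let $M_I$ be the matrix with rows $a_{B'}(x_j)$, $j\in I$. Each $\xi\in\{\pm1\}^I$ defines a *guess*
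$$
g(x)=\operatorname{sign}\big\langle M_I^\top\operatorname{adj}(M_IM_I^\top)\,\xi,\ a_{B'}(x)\big\rangle, \tag{2}
$$
where $\operatorname{adj}$ is the adjugate and $\operatorname{sign}(0)=1$. There are at most $3^{k+1}$ guesses.

**Votes.** A guess $g$ and a tuple $T$ assign to each example the vote
$$
v_{g,T}(x,y)=y\,g(x)\,\mathbf 1\{g(x)\langle u,a_B(x)\rangle\le0\ \text{ for all }u\in T\}\in\{-1,0,1\}.
$$
A vote is cast only where no halfspace in the cone spanned by $T$ strictly agrees with $g$. It is positive when the label sides with $g$.

We reserve for each tuple $T$ its own batch $S_T$ of $2bD$ non-anchor examples, with $b$ and $D$ given below. Lemma 1 supplies a function $\Psi$ of $2bD$ votes that tests whether their mean is positive. The statistic and the loss are
$$
\Phi_{B,B'}(S)=\sum_{g}\ \prod_{T\text{ active}}\Psi\big(v_{g,T}(S_T)\big),\qquad 
\mathcal L(B)=\max_{B'\in\mathbb R^{k\times d}}\ \frac1t\sum_{j=1}^t\Phi_{B,B'}(S_j). \tag{3}
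$$

### 3.4 Algorithm

Let $C_1\ge1$ be the absolute constant of Lemma 1.

> **Algorithm 1: Minimum evidence**
>
> **Input:** samples $S_1,\dots,S_t$, each of size $n$.
>
> 1. Set $D=\lfloor L/(96N)\rfloor$, $\ b=\lfloor n/(4ND)\rfloor$, $\ \tau=n^{-2\ell-3}$, and $\gamma=1536\,N^2C_1^2\log^2(1/\tau)/(nL)$.
> 2. Take $\Psi$ from Lemma 1 with these parameters, and form $\mathcal L$ as in (3).
>
> **Output:** $\hat B\in\arg\min_B\mathcal L(B)$.

The loss takes finitely many values, on semialgebraic sets. Hence a minimizer exists and can be chosen measurably. The algorithm uses neither $\alpha$ nor $A$.

## 4. Theoretical Results

We first analyze Algorithm 1 and then give lower bounds that apply to all learners.

### 4.1 Upper Bound

We begin with the test. An ordinary $\{0,1\}$-valued test would need order $1/\gamma$ votes. Allowing $\Psi$ to take large values of both signs reduces this to about $1/\sqrt\gamma$. The resulting variance is averaged out over tasks.

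**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\gamma>0$ and $\tau\in(0,1/2)$, and let $b,D$ be positive integers with*
$$
D^2\min\{1,b\gamma\}\ge C_1^2\log^2(1/\tau). \tag{4}
$$
*Then there is $\Psi:\{-1,0,1\}^{2bD}\to[-e^{6D},e^{6D}]$ such that, for i.i.d. inputs equal to $1$ with probability $p$ and to $-1$ with probability $q$:*

1. *$0\le\mathbb E\Psi\le1$ for all $p,q$;*
2. *$\mathbb E\Psi\le\tau$ if $p\le q$;*
3. *$\mathbb E\Psi\ge1/2$ if $p>q$ and $(p-q)^2\ge\gamma(p+q)$.*

See Appendix A.1 for the proof. The next two lemmas show that the statistic separates correct representations from poor ones.

**Lemma 2.** *For every task $P$ and all $B,B'$, we have $\mathbb E_P\Phi_{B,B'}\ge0$. If $P$ is $B$-admissible, then $\mathbb E_P\Phi_{B,B'}\le3^{k+1}\tau$.*

See Appendix A.2 for the proof.

**Lemma 3.** *Let $\varepsilon=(512A(k+2)^2\gamma)^{1/(2-\alpha)}$. If $P$ is $B^*$-admissible and $\Delta(P,B)\ge\varepsilon$, then $\mathbb E_P\Phi_{B,B^*}\ge c\,\varepsilon^{\ell}$.*

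See Appendix A.3 for the proof. Combining these lemmas with uniform convergence gives the upper bound.

**Theorem 1.** *For every $k\ge1$ there are $C,C_0,n_0$ such that the following holds for all $d$, $\alpha$, and $A$. Under Assumption 1, if $n\ge n_0$ and $t\ge\max\{d^2,n^{C_0}\}$, then Algorithm 1 satisfies*
$$
\mathbb E\,\Delta_Q(\hat B)\le C\left(\frac{A\log^2n}{nL}\right)^{1/(2-\alpha)}.
$$

See Appendix A.4 for the proof.

### 4.2 Lower Bounds

The learner sees $Q$ only through the mixture $\int P^{\otimes n}\,dQ(P)$. We exploit this by writing the sample law of an informative task as a signed combination of the sample laws of uninformative tasks. Below, $\|\cdot\|_1$ is the sum of the absolute masses of a finitely supported measure, and $|I|$ is the Lebesgue measure of $I$.

**Lemma 4.** *Let $t\ge2$ and $0<R\le R_0:=\frac1{16}\sqrt{L/n}$. Let $I\subseteq[-R/2,R/2]$ be open with $0<|I|\le R/4$. Put $X=[-R,R]\setminus I$ and $\Lambda=2\exp(40L|I|/R)$. There is a finitely supported signed measure $\sigma$ on $X$ with*
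$$
\sigma(X)=1,\qquad\int\big(1+L^2s^2/R^2\big)\,d|\sigma|(s)\le\Lambda, \tag{5}
$$
*and with the following property. Let $(P_s)_{s\in\mathbb C}$ be any family of complex measures on a finite set whose masses are polynomials in $s$ of degree at most two, with $\|P_s\|_1\le1+6|s|^2$. Then*
$$
\Big\|P_0^{\otimes n}-\int P_s^{\otimes n}\,d\sigma(s)\Big\|_1\le\Lambda/t^2. \tag{6}
$$

See Appendix B.1 for the proof. Widening the excluded set $I$ by a factor of order $\log n$ makes $\Lambda$ polynomial in $n$. Under Massart noise this cost can be cancelled by placing the informative point at one of about $\Lambda^2$ locations. The result matches Theorem 1.

**Theorem 2.** *Let $d>k\ge2$, $\alpha=1$, and $A>1$. There are $c,n_0$ depending only on $k$ such that, for all $t\ge n\ge n_0$,*
$$
\mathcal R(n,t)\ge c\,\frac{A-1}{A+1}\cdot\frac{\log^2n}{nL}.
$$

See Appendix B.2 for the proof. For general $\alpha$ the exponent in Theorem 1 is also optimal, even for monotone links.

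**Theorem 3.** *Let $d>k\ge2$ and $\alpha\in[0,1]$, and suppose that $A\ge61$ or $\alpha=0$. There are $c,n_0$ depending only on $k$ such that, for all $t\ge n\ge n_0$,*
$$
\mathcal R_{\rm mon}(n,t)\ge c\,(nL)^{-1/(2-\alpha)}.
$$

See Appendix B.3 for the proof. In both constructions $B^*$ has rank two. The bounds therefore persist when the learner may use any fixed width between the true dimension and $d-1$.

### 4.3 The Number of Samples per Task

**Corollary 1.** *Let $d>k\ge2$, and let $\varepsilon$ be small enough. The following hold with constants depending only on $k$ and $A$.*

1. *Under Massart noise with $A>1$,*
$$
n^*(\varepsilon)=\Theta\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).
$$
*Moreover, $\mathcal R(n,t)\le\varepsilon$ and $t\ge n$ imply $n\log t\ge c\log^2(1/\varepsilon)/\varepsilon$.*
2. *Under the conditions of Theorem 3,*
$$
c\,\varepsilon^{-(1-\alpha/2)}\le n^*_{\rm mon}(\varepsilon)\le n^*(\varepsilon)\le C\,\varepsilon^{-(1-\alpha/2)}\log(1/\varepsilon).
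$$

*Proof.* For the upper bounds, apply Theorem 1 with $t\ge\max\{d^2,n^{C_0},e^n\}$, so that $L=n$. For the lower bounds, use $L\le n$ in Theorems 2 and 3. Monotonicity of the minimax error covers $t<n$, and it rules out $n<n_0$ for small $\varepsilon$. The trade-off follows from Theorem 2, because $L\le2\log t$ and $n\ge n^*(\varepsilon)$. ∎

Up to logarithms, unlimited tasks reduce the per-task requirement to the square root of the single-task sample size $\varepsilon^{-(2-\alpha)}$. Under Massart noise, reaching the optimal order of $n$ takes $\exp(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon)))$ tasks for fixed $d$. With a number of tasks polynomial in $1/\varepsilon$, order $\log(1/\varepsilon)/\varepsilon$ samples per task are necessary.

## 5. Conclusion

We determined how many samples per task are needed to metalearn halfspaces from noisy labels. Any fixed positive level of Massart noise raises this number from $k+2$ to $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$. We also found the optimal trade-off with the number of tasks.

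The analysis has limitations. The constants grow quickly with $k$, and we do not claim that Algorithm 1 is efficient. The lower bounds assume $k\ge2$. For $\alpha<1$, and for monotone links, a factor $\log(1/\varepsilon)$ remains between our bounds on the number of samples per task.

# Appendix

## A. Helper Lemmas

We use the following published results. The constants in (F2) and (F3) are absolute.

- **(F1) Nets** (Haussler and Welzl, 1987). For a class of sets of finite VC dimension and $\beta>0$, there is $r$ such that $r$ independent draws from any probability measure meet, with probability at least $1/2$, every set in the class of measure at least $\beta$.
- **(F2) Jackson's theorem** (Timan, 1963). A $K$-Lipschitz function on $[-1,1]^2$ is uniformly within $CK/m$ of a polynomial of degree at most $m$ in each variable.
- **(F3) Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $m$ real polynomials of degree at most $D$ in $v$ variables realize at most $(CDm)^v$ patterns in $\{-,0,+\}^m$.
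- **(F4) Symmetrization** (Boucheron et al., 2005, Section 3). Suppose a class of functions bounded by $K$ in absolute value has at most $G$ restrictions to any $t$ points. Then the expected supremum of the absolute difference between empirical and true means, over $t$ i.i.d. points, is at most $2K\sqrt{2\log(2G)/t}$.
- **(F5) Trigonometric Remez inequality** (Borwein and Erdélyi, 1995, Theorem 5.1.2). Suppose a real trigonometric polynomial of degree at most $m$ is bounded by $1$ in absolute value on $[-\pi,\pi)$, outside a set of measure at most $\beta\in(0,\pi/2]$. Then it is bounded by $e^{4m\beta}$ everywhere.

We fix $r=r(k)$ by applying (F1) with $\beta=1/(2(k+1)(k+2))$ to the *wedges* $\{z\in\mathbb R^{k+1}:\langle u_0,z\rangle\le0<\langle u,z\rangle\}$.

We also use the following way of breaking ties. Let $f\in\mathcal F_B$ have parameter $u$. Put $u_\eta=u+\eta e_{k+1}$ if its halfspace is defined by $\ge$, and $u_\eta=u-\eta e_{k+1}$ if it is defined by $>$. Then for every $x$,
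$$
f(x)\langle u_\eta,a_B(x)\rangle>0\quad\text{for all sufficiently small }\eta>0. \tag{7}
$$

Call a nonempty finite sequence $Z=(z_j)$ in $\mathbb R^{k+1}$ *separable* if some $u$ satisfies $\langle u,z_j\rangle\ge1$ for all $j$. In that case let $u(Z)$ be the solution of least norm. By the optimality conditions and Carathéodory's theorem, $u(Z)$ is a nonnegative combination of linearly independent vectors $z_j$ with $\langle u(Z),z_j\rangle=1$. We call these at most $k+1$ vectors a *basis*. Deleting a vector outside a basis leaves $u(Z)$ unchanged.

If $Z$ is not separable, then $0$ lies in its convex hull, and hence in the convex hull of at most $k+2$ of its members.

The next lemma is an instance of the sampling lemma of Gärtner and Welzl (2001).

**Lemma 5.** *If $z_1,\dots,z_{m+1}$ are i.i.d. in $\mathbb R^{k+1}$ and $Z=(z_1,\dots,z_m)$, then*
$$
\Pr\big[Z\text{ is separable and }\langle u(Z),z_{m+1}\rangle\le0\big]\le\frac{k+2}{m+1}.
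$$

*Proof.* Call $j\le m+1$ critical if the sequence $Z^{-j}$ of the other $m$ vectors is separable and $\langle u(Z^{-j}),z_j\rangle\le0$. If the full sequence is separable, every critical index lies in a fixed basis. Otherwise, every critical index lies in a fixed set of at most $k+2$ vectors whose convex hull contains $0$. So at most $k+2$ indices are critical, and exchangeability gives the claim. ∎

We now extract a distribution on which every halfspace has constant error, in the spirit of the hard-core lemma of Impagliazzo (1995). The first step of the proof is closely related to a bound of Hayakawa et al. (2023).

**Lemma 6.** *Let $\nu$ be a finite measure on $\mathbb R^d$, and let $z:\mathbb R^d\to\mathbb R^{k+1}$ be measurable. Suppose $\nu\{\langle u,z(x)\rangle\le0\}\ge\varepsilon>0$ for all $u$. Then there is a probability measure $\rho\le4\nu/\varepsilon$ with $\rho\{\langle u,z(x)\rangle\le0\}\ge1/(k+2)$ for all $u$.*

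*Proof.* Let $V=\nu(\mathbb R^d)\ge\varepsilon$ and $m=\lfloor2(k+2)V/\varepsilon\rfloor$. Draw $x_1,\dots,x_m$ independently from $\nu/V$. By Lemma 5,
$$
\Pr\big[(z(x_j))_{j\le m}\text{ is separable}\big]\cdot\frac\varepsilon V\le\frac{k+2}{m+1},
$$
so the sequence is nonseparable with probability at least $1/2$.

Condition on this event. Select the first set of $k+2$ indices whose vectors have $0$ in their convex hull, and let $\rho$ be the law of a uniformly chosen point $x_j$ from that set. For every $u$, at least one of the selected points has $\langle u,z(x_j)\rangle\le0$. Finally, for every Borel set $E$,
$$
\rho(E)\le\frac{2}{k+2}\,\mathbb E\,\#\{j:x_j\in E\}=\frac{2m\,\nu(E)}{(k+2)V}\le\frac{4\nu(E)}\varepsilon. \qquad∎
$$

### A.1 Proof of Lemma 1

**Blocks.** Split the inputs into $2D$ blocks of length $b$. Let $Y$ be the sum of one block, and put $p'=\Pr[Y>0]$ and $q'=\Pr[Y<0]$. Negating a block gives
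$$
q^j\Pr[Y=j]=p^j\Pr[Y=-j],\qquad j\ge1.
$$
In particular, $p\le q$ implies $p'\le q'$.

Now suppose that $p>q$ and $(p-q)^2\ge\gamma(p+q)$. Put $w=p+q$ and $\vartheta=(p-q)/w$, so that $w\vartheta^2\ge\gamma$. Given $|Y|=j\ge1$, the sign of $Y$ has mean
$$
\frac{p^j-q^j}{p^j+q^j}=\tanh(j\operatorname{artanh}\vartheta)\ge\max\{\vartheta,\tanh(j\vartheta)\},
$$
where the middle expression is $1$ if $\vartheta=1$.

If $bw\le1$, then $p'+q'\ge bw(1-w)^{b-1}\ge bw/e$. Since $p'-q'\ge\vartheta(p'+q')$, we get $(p'-q')^2/(p'+q')\ge b\gamma/e$.

If $bw>1$, then $\mathbb E(Y-\mathbb EY)^4\le4bw+3b^2w^2\le7b^2w^2$. Also $\mathbb EY^2\ge\max\{bw,(\mathbb EY)^2\}$, so $\mathbb EY^4\le64(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr[|Y|\ge\sqrt{bw}/2]\ge9/1024$. Hence $p'-q'\ge\frac9{1024}\tanh(\sqrt{b\gamma}/2)$.

In both cases, for an absolute constant $c_1\in(0,1]$,
$$
\sqrt{p'}-\sqrt{q'}\ge\frac{p'-q'}{\sqrt{2(p'+q')}}\ge\kappa:=c_1\sqrt{\min\{1,b\gamma\}}. \tag{8}
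$$

**The polynomial.** Apply (F2) to
$$
(s,s')\mapsto\min\big\{1,\max\{0,(|s|-|s'|)/\kappa\}\big\}.
$$
This gives an approximation with error at most $1/10$ and degree $O(1/\kappa)$. Averaging over the signs of $s$ and $s'$ puts it in the form $H(s^2,s'^2)$ for a polynomial $H$.

The polynomial $H_1=(H+0.1)/1.2$ maps $[0,1]^2$ into $[0,1]$. It is at most $1/6$ when $p'\le q'$, and at least $5/6$ under (8). Compose it with the polynomial $z\mapsto\Pr[\mathrm{Bin}(m,z)>m/2]$, where $m=\lceil5\log(1/\tau)\rceil$. By Hoeffding's inequality, the result $H_2$ maps $[0,1]^2$ into $[0,1]$, is at most $\tau$ when $p'\le q'$, and is at least $1-\tau$ under (8). By (4), its degree in each variable is at most $D$ if $C_1$ is large enough.

**The estimator.** Write $H_2(p',q')=\sum_{i,j\le D}c_{ij}\,p'^iq'^j$, and let $\mathsf T_i$ be the Chebyshev polynomials. In the basis $\mathsf T_i(2p'-1)\mathsf T_j(2q'-1)$, the coefficients of $H_2$ are at most $4$ in absolute value. The monomial coefficients of $\mathsf T_i(2z-1)$ alternate in sign, so their absolute values sum to $|\mathsf T_i(-3)|\le6^i$. Therefore
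$$
\sum_{i,j}|c_{ij}|\le4\Big(\sum_{i\le D}6^i\Big)^2\le e^{6D}.
$$
With block sums $Y_1,\dots,Y_{2D}$, define
$$
\Psi=\sum_{i,j\le D}c_{ij}\prod_{l=1}^{i}\mathbf 1\{Y_l>0\}\prod_{l=1}^{j}\mathbf 1\{Y_{D+l}<0\}.
$$
Then $|\Psi|\le e^{6D}$ and $\mathbb E\Psi=H_2(p',q')$. ∎

### A.2 Proof of Lemma 2

The batches are independent of each other and of the anchors. Hence
$$
\mathbb E_P[\Phi_{B,B'}\mid\text{anchors}]=\sum_g\prod_{T\text{ active}}\mathbb E_P\big[\Psi(v_{g,T}(S_T))\mid\text{anchors}\big]. \tag{9}
$$
Every factor lies in $[0,1]$ by Lemma 1. This proves the first claim.

Next we show that every nonzero $u\in\mathbb R^{k+1}$ lies in the cone spanned by an active tuple. For each member $v$ of the list $a_B(x_1),\dots,a_B(x_r),e_1,\dots,e_{k+1}$, choose one of the inequalities $\langle\cdot,v\rangle\ge0$ and $\langle\cdot,v\rangle\le0$ that $u$ satisfies. These inequalities define a polyhedral cone containing $u$. The cone is pointed because the list contains the coordinate vectors.

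Each extreme ray of this cone is orthogonal to $k$ linearly independent members of the list. It is therefore generated by one of the vectors formed in Section 3.3. By Carathéodory's theorem, $u$ is a nonnegative combination of $k+1$ such generators, with repetitions allowed. They all satisfy the chosen inequalities, so they form an active tuple.

Now let $P$ be $B$-admissible, and take $u_\eta$ from (7) for $f_P$. There are finitely many tuples, so one active tuple $T$ spans a cone containing $u_\eta$ along a sequence $\eta\downarrow0$. Let $g$ be any guess. If $g(x)\langle u,a_B(x)\rangle\le0$ for all $u\in T$, then $g(x)\langle u_\eta,a_B(x)\rangle\le0$ along this sequence. By (7), $g(x)=-f_P(x)$.

It follows that $\mathbb E_Pv_{g,T}\le0$, so the factor of $T$ in (9) is at most $\tau$. Summing over the guesses proves the second claim. ∎

### A.3 Proof of Lemma 3

Write $\mu,\nu,f$ for $\mu_P,\nu_P,f_P$, where $f\in\mathcal F_{B^*}$. Note that $\varepsilon\le\Delta(P,B)\le1$.

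**The first $r$ anchors.** Put $z(x)=f(x)a_B(x)$. A classifier in $\mathcal F_B$ with parameter $u$ can differ from $f$ only where $\langle u,z(x)\rangle\le0$. Thus $\nu\{\langle u,z\rangle\le0\}\ge\varepsilon$ for all $u$. Let $\rho$ be given by Lemma 6.

Let $G_1$ be the event that $z(x_1),\dots,z(x_r)$ meet every wedge whose preimage under $z$ has $\rho$-measure at least $1/(2(k+1)(k+2))$. By (F1), $\rho^{\otimes r}(G_1)\ge1/2$. Since $\rho\le4\nu/\varepsilon\le4\mu/\varepsilon$,
$$
\mu^{\otimes r}(G_1)\ge\tfrac12(\varepsilon/4)^r.
$$

Suppose $G_1$ holds, and let $T$ be active. Put
$$
u_0=\sum_{u\in T}u,\qquad E_T=\{x:\langle u,z(x)\rangle\le0\text{ for all }u\in T\}.
$$
If $j\le r$ and $\langle u,z(x_j)\rangle>0$ for some $u\in T$, then $\langle u_0,z(x_j)\rangle>0$, because $T$ is active. So none of the $k+1$ wedges $\{\langle u_0,z\rangle\le0<\langle u,z\rangle\}$, $u\in T$, contains any of these anchors. The set $E_T$ contains $\{\langle u_0,z\rangle\le0\}$ with these wedges removed. Hence
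$$
\rho(E_T)\ge\frac1{2(k+2)},\qquad \nu(E_T)\ge\frac{\varepsilon}{8(k+2)}=4\beta,\quad\text{where }\beta:=\frac{\varepsilon}{32(k+2)}. \tag{10}
$$

**The last $k+1$ anchors.** Let $G_2$ be the event that, with $B'=B^*$, some guess satisfies $\mu(g\ne f)\le\beta$. To bound its probability, draw $m=\lceil2(k+2)/\beta\rceil$ auxiliary points $x'_j$ from $\mu$, and let $Z=(f(x'_j)a_{B^*}(x'_j))_{j\le m}$. By (7), $Z$ is separable. Lemma 5 and Markov's inequality show that, with probability at least $1/2$, the classifier $\operatorname{sign}\langle u(Z),a_{B^*}(\cdot)\rangle$ differs from $f$ on a set of $\mu$-measure at most $\beta$.

Let $M$ have the rows $a_{B^*}(x'_j)$ indexed by a basis of $Z$, and let $\xi$ hold the corresponding labels $f(x'_j)$. Then $u(Z)=M^\top(MM^\top)^{-1}\xi$ and $\det(MM^\top)>0$. So this classifier is a guess of the form (2), built from some $k+1$ of the $m$ points. A union bound over these subsets gives
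$$
\mu^{\otimes(k+1)}(G_2)\ge\frac1{2m^{k+1}}\ge c\,\varepsilon^{k+1}.
$$

**The votes.** Suppose $G_1$ and $G_2$ hold, let $g$ be a guess with $\mu(g\ne f)\le\beta$, and let $T$ be active. Outside $\{g\ne f\}$, the vote $v_{g,T}$ equals $yf(x)\mathbf 1_{E_T}(x)$, a function with mean $\nu(E_T)$. By (10) and (1), the probabilities $p,q$ of the votes $+1,-1$ satisfy
$$
p-q\ge\nu(E_T)-2\beta\ge\tfrac12\nu(E_T),\qquad p+q\le\mu(E_T)+\beta\le2\mu(E_T)\le2A\,\nu(E_T)^\alpha.
$$
Therefore
$$
\frac{(p-q)^2}{p+q}\ge\frac{\nu(E_T)^{2-\alpha}}{8A}\ge\frac{\varepsilon^{2-\alpha}}{512A(k+2)^2}=\gamma.
$$
By Lemma 1, the term of $g$ in (9) is at least $2^{-N}$. All terms of (9) are nonnegative for all anchors, and $G_1$ and $G_2$ are independent. Hence $\mathbb E_P\Phi_{B,B^*}\ge c\,\varepsilon^{r+k+1}$. ∎

### A.4 Proof of Theorem 1

**Parameters.** Take $C_0=192NC_1(2\ell+3)$, and take $n_0$ so large that $n\ge\max\{2\ell,C_0\log n\}$. Then $L\ge C_0\log n$, and so
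$$
D\ge\frac L{192N}\ge C_1\log(1/\tau),\qquad b\ge\frac n{8ND},\qquad D^2b\gamma\ge\frac{nL\gamma}{1536N^2}=C_1^2\log^2(1/\tau).
$$
Thus (4) holds. The statistic uses $\ell+2NbD\le n$ examples. Since $6ND\le L/16\le(\log t)/8$, we also have $|\Phi_{B,B'}|\le3^{k+1}t^{1/8}$.

**Concentration.** Let $\bar\Phi_{B,B'}=\mathbb E_{P\sim Q}\mathbb E_P\Phi_{B,B'}$, and put
$$
W=\sup_{B,B'}\Big|\frac1t\sum_{j=1}^t\Phi_{B,B'}(S_j)-\bar\Phi_{B,B'}\Big|.
$$
For a fixed sample $S$, the active tuples and all votes are determined by the signs of $Cn$ polynomials of degree at most $2k+2$ in the $2kd$ entries of $(B,B')$. By (F3), the class $\{\Phi_{B,B'}\}$ has at most $(Cnt)^{2kd}$ restrictions to any $t$ samples. Using (F4), $n\le t$, and $d\le\sqrt t$, we obtain
$$
\mathbb EW\le Ct^{1/8}\sqrt{\frac{d\log t}{t}}\le Ct^{-1/9}\le Cn^{-2\ell-4}.
$$

**Error.** Let $\varepsilon$ be as in Lemma 3. It is at most $C(A\log^2n/(nL))^{1/(2-\alpha)}$. If $\varepsilon\ge1$ there is nothing to prove. Otherwise $\varepsilon\ge\varepsilon^{2-\alpha}\ge\gamma\ge n^{-2}$.

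If $\Delta_Q(B)>2\varepsilon$, then $Q\{P:\Delta(P,B)\ge\varepsilon\}\ge\varepsilon$. Lemmas 2 and 3 then give $\bar\Phi_{B,B^*}\ge c\,\varepsilon^{\ell+1}\ge c\,n^{-2\ell-2}$. On the other hand, Lemma 2 gives $\bar\Phi_{B^*,B'}\le3^{k+1}n^{-2\ell-3}$ for every $B'$. So on the event $\Delta_Q(\hat B)>2\varepsilon$,
$$
c\,n^{-2\ell-2}-W\le\mathcal L(\hat B)\le\mathcal L(B^*)\le3^{k+1}n^{-2\ell-3}+W.
$$
For large $n_0$ this forces $W\ge(c/4)n^{-2\ell-2}$. By Markov's inequality, the event has probability at most $Cn^{-2}\le C\varepsilon$. Since $\Delta_Q\le1$, we conclude that $\mathbb E\Delta_Q(\hat B)\le C\varepsilon$. ∎

## B. Lower Bounds

All tasks in this appendix are finitely supported in the span of the first $k+1$ coordinates. The remaining columns of $B$ play no role, so we take $d=k+1$. Define
$$
\mathcal B_i=\Big\{B\in\mathbb R^{k\times(k+1)}:\ \text{no }w\text{ in the row space of }B\text{ has }|w_i|>\sum_{l\ne i}|w_l|\Big\}.
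$$
Every $B$ belongs to some $\mathcal B_i$. Otherwise its row space would contain the $k+1$ rows of a strictly diagonally dominant matrix, and these are linearly independent.

**Lemma 7.** *For $i\in[k+1]$, let $B_i\in\mathbb R^{k\times(k+1)}$, and let $\Pi_i$ and $\Sigma_i$ be finitely supported measures on tasks, with $\Pi_i$ nonnegative and $\Sigma_i$ signed. Suppose that for every $i$:*

1. *$\Pi_i$ and $\Sigma_i$ have the same total mass, which is at least $1/2$, and $\|\Sigma_i\|_1\le K$;*
2. *all tasks in the supports of $\Pi_i,\Sigma_1,\dots,\Sigma_{k+1}$ are $B_i$-admissible;*
3. *$\Delta(P,B)\ge\delta$ for all $P$ in the support of $\Pi_i$ and all $B\in\mathcal B_i$;*
4. *$\big\|\int P^{\otimes n}\,d(\Pi_i-\Sigma_i)(P)\big\|_1\le1/(2(k+1)t)$.*

*Then $\mathcal R(n,t)\ge\delta/(4(k+1)^2K)$. If the tasks in condition 2 are also $B_i$-monotone, the same bound holds for $\mathcal R_{\rm mon}(n,t)$.*

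*Proof.* Write $\Sigma_i=\Sigma_i^+-\Sigma_i^-$ for the Jordan decomposition, and let $V=\sum_l\|\Sigma_l^+\|_1\in[1/2,(k+1)K]$. Define
$$
\bar Q=\frac1V\sum_l\Sigma_l^+,\qquad Q_i=\frac1V\Big(\Pi_i+\Sigma_i^-+\sum_{l\ne i}\Sigma_l^+\Big)=\bar Q+\frac{\Pi_i-\Sigma_i}V.
$$
These are probability measures, and $Q_i$ satisfies Assumption 1 with $B^*=B_i$. By condition 4, the laws of the full data under $Q_i$ and $\bar Q$ are within total variation distance $1/(2(k+1))$.

Fix a learner. Under $\bar Q$, there is an $i$ with $\Pr[\hat B\in\mathcal B_i]\ge1/(k+1)$. Under $Q_i$, the same event has probability at least $1/(2(k+1))$. On this event, condition 3 gives $\Delta_{Q_i}(\hat B)\ge\delta/(2V)\ge\delta/(2(k+1)K)$. ∎

### B.1 Proof of Lemma 4

**The measure.** Give the real polynomials of degree at most $2L$ the norm
$$
\|F\|=\max_{s\in X}\frac{|F(s)|}{1+L^2s^2/R^2}.
$$
Suppose $\|F\|\le1$, and consider
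$$
G(\varphi)=\frac12F(R\sin\varphi)\left(\frac{\sin L\varphi}{L\sin\varphi}\right)^2.
$$
This is a trigonometric polynomial of degree at most $4L$. The squared factor is at most $2/(1+L^2\sin^2\varphi)$, so $|G(\varphi)|\le1$ whenever $R\sin\varphi\notin I$. Since $I\subseteq[-R/2,R/2]$, the remaining angles have measure at most $4|I|/(\sqrt3R)\le2.5|I|/R<\pi/2$. By (F5), $|F(0)|=2|G(0)|\le\Lambda$.

Thus evaluation at $0$ has dual norm at most $\Lambda$. The space is finite-dimensional and $X$ is compact, so the dual unit ball is the convex hull of the functionals $F\mapsto\pm F(s)/(1+L^2s^2/R^2)$, $s\in X$. This gives a finitely supported $\sigma$ that satisfies the inequality in (5) and
$$
\int F\,d\sigma=F(0)\quad\text{whenever }\deg F\le2L. \tag{11}
$$
Taking $F=1$ gives $\sigma(X)=1$.

**The sample laws.** Expand $P_s^{\otimes n}=\sum_{j=0}^{2n}F_js^j$, where the $F_j$ are complex measures. If $L=n$, then (11) shows that the left side of (6) is zero.

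Otherwise $L\ge\log t$. On the circle $|s|=4R_0$ we have $\|P_s^{\otimes n}\|_1\le e^{6n|s|^2}=e^{3L/8}$. Cauchy's estimate gives $\|F_j\|_1\le e^{3L/8}(4R_0)^{-j}$. By (11), only the terms with $j>2L$ contribute to (6), and their total is at most
$$
\Lambda e^{3L/8}\sum_{j>2L}4^{-j}\le\Lambda e^{-2L}\le\Lambda/t^2. \qquad∎
$$

### B.2 Proof of Theorem 2

Since $t\ge n$, we have $L\ge\log n$. Apply Lemma 4 with
$$
R=R_0,\qquad I=(-\kappa,\kappa),\qquad\kappa=\frac{R_0\log n}{320L}=\frac{\log n}{5120\sqrt{nL}}.
$$
Then $\Lambda=2n^{1/4}$. Put
$$
J=\lceil\Lambda^2\rceil\le5\sqrt n,\qquad\delta=\frac{A-1}{A+1}\,\kappa^2.
$$
For large $n_0$ we have $J\delta\le1/8$ and $\delta\le2^{-k-2}$. We verify the conditions of Lemma 7 with this $\delta$ and with $K=3$.

**The tasks.** Fix $i\in[k+1]$, and read $i+1$ cyclically. Let $B_i$ have rows $e_i$ and $e_{i+1}$, with all other rows zero. Define $J$ *sites* on a parabola:
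$$
v_j=\tfrac12(3-\lambda_j^2)\,e_i+\lambda_je_{i+1},\qquad\lambda_j=\frac j{2J},\quad j\in[J].
$$
For $\mathbf s\in\mathbb R^J$ with $\sum_js_j^2\le1/4$, let $P_{\mathbf s}$ put mass $\delta$ on $(v_j,+1)$ and mass $s_j^2$ on $(v_j,-1)$, for each $j$. The remaining mass is at least $1/2$. It is spread evenly over the vertices of the cube $\{\pm1\}^{k+1}$, with label $-1$.

If $\mathbf s\in X^J$, then at every site $\theta_{P_{\mathbf s}}\le(\delta-\kappa^2)/(\delta+\kappa^2)=-1/A$. The Bayes classifier is the constant $-1$, so $P_{\mathbf s}$ is admissible for every representation.

Let $\mathbf s^{(j)}$ be $\mathbf s\in X^J$ with its $j$-th entry replaced by zero. In $P_{\mathbf s^{(j)}}$, the site $v_j$ has label $+1$ surely, and it is the only atom with Bayes label $+1$. The linear function $\langle e_i+\lambda_je_{i+1},\cdot\rangle$ equals
$$
\tfrac12(3+\lambda_j^2)-\tfrac12(\lambda_l-\lambda_j)^2
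$$
at $v_l$, and it is at most $3/2$ on the cube. Its unique maximum over the support is at $v_j$. Hence $P_{\mathbf s^{(j)}}$ is $B_i$-admissible.

Suppose a halfspace with normal $w$ labels $v_j$ positive and all cube vertices negative. Then
$$
\|w\|_1<\langle w,v_j\rangle\le\tfrac32|w_i|+\tfrac12|w_{i+1}|,
$$
which implies $|w_i|>\sum_{l\ne i}|w_l|$. So for $B\in\mathcal B_i$, every classifier in $\mathcal F_B$ errs at $v_j$ or at a vertex. This gives $\Delta(P_{\mathbf s^{(j)}},B)\ge\min\{\delta,2^{-k-2}\}=\delta$.

**The measures.** Let $\varpi=|\sigma|/\|\sigma\|_1$ and $\chi=d\sigma/d\varpi$. Then $\int\chi\,d\varpi=1$ and $|\chi|=\|\sigma\|_1\in[1,\Lambda]$. Draw $s_1,\dots,s_J$ independently from $\varpi$, and let $G_j$ be the event $\sum_{l\ne j}s_l^2\le1/8$. On $G_j$ we have $\sum_ls_l^2\le1/8+R_0^2\le1/4$. Writing $[P]$ for the unit mass at the task $P$, define
$$
\Pi_i=\mathbb E\,\frac1J\sum_{j=1}^J\mathbf 1_{G_j}\,[P_{\mathbf s^{(j)}}],\qquad\Sigma_i=\mathbb E\,\frac1J\sum_{j=1}^J\mathbf 1_{G_j}\,\chi(s_j)\,[P_{\mathbf s}].
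$$
Conditions 2 and 3 of Lemma 7 follow from the properties of the tasks established above.

For condition 1, note that $G_j$ is independent of $s_j$. Both measures therefore have total mass $\Pr[G_1]$. By Markov's inequality and (5),
$$
\|\sigma\|_1\Pr[G_1^c]\le8J\int s^2\,d|\sigma|\le\frac{8J\Lambda R_0^2}{L^2}=\frac{J\Lambda}{32nL}\le\frac12.
$$
In particular $\Pr[G_1]\ge1/2$. In $\Sigma_i$, all $J$ terms charge the same task, so their signs largely cancel:
$$
\|\Sigma_i\|_1\le\mathbb E\Big|\frac1J\sum_j\chi(s_j)\Big|+\|\sigma\|_1\Pr[G_1^c]\le1+\frac\Lambda{\sqrt J}+\frac12\le3.
$$

For condition 4, fix $j$ and values $(s_l)_{l\ne j}$ for which $G_j$ holds. The masses of $P_{\mathbf s}$ are polynomials of degree at most two in $s_j$, and $\|P_{\mathbf s}\|_1\le1+2|s_j|^2$ for complex $s_j$. Apply (6), and then average over $j$ and the other coordinates. The norm in condition 4 is at most $\Lambda/t^2$. This is at most $1/(2(k+1)t)$ for large $n_0$, because $t\ge n$.

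Lemma 7 now gives $\mathcal R(n,t)\ge\delta/(12(k+1)^2)$. ∎

### B.3 Proof of Theorem 3

**Parameters.** Put
$$
\kappa=\frac{R_0}{200L},\qquad\omega=(16\kappa)^{1/(2-\alpha)},\qquad h=\frac{\omega^\alpha}{16}.
$$
Then $\omega\le1$, $\ \kappa\le h\le1/16$, and
$$
h\kappa=\frac{\omega^2}{256}\ge c\,(nL)^{-1/(2-\alpha)},\qquad h^2\le(h\kappa)^\alpha. \tag{12}
$$
The interval $(2h,2h+2\kappa)$ lies in $(2h,4h)$. It therefore cannot meet both $(R_0/2,R_0]$ and $(R_0/8,R_0/4]$. Choose $R\in\{R_0,R_0/4\}$ so that it avoids $(R/2,R]$, and let
$$
I=\{s\in[-R,R]:\ |s|<4\kappa\ \text{ or }\ 2h<|s|<2h+2\kappa\}.
$$
This set is open and contained in $[-R/2,R/2]$, and $|I|\le12\kappa\le R/(4L)$. Lemma 4 applies with $\Lambda\le2e^{10}$.

**The tasks.** For $i\in[k]$, let $B_i$ have rows $e_i$ and $e_{k+1}$, with all other rows zero. Define $P_{i,s}$ by the following table.

| Group | Location | Mass with label $+1$ | Mass with label $-1$ |
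|---|---|---|---|
| lower site | $\frac32e_i-e_{k+1}$ | $(h+\kappa)^2$ | $(h+s)^2$ |
| cube | spread evenly over $\{\pm1\}^k\times\{0\}$ | $(h+\kappa)^2$ | $(h+2\kappa)^2+s^2$ |
| upper site | $\frac32e_i+e_{k+1}$ | $(h+\kappa)^2$ | $(h-s)^2$ |
| sink | $-8(e_1+\dots+e_k)$ | $0$ | the remainder |

For real $|s|\le R$, the first three groups have total mass at most $23h^2+3R^2<1$, so $P_{i,s}$ is a task. The mass of the sink is a positive constant minus $3s^2$. For complex $s$ we have $|h+s|^2+|h-s|^2=2h^2+2|s|^2$. Hence $\|P_{i,s}\|_1\le1+6|s|^2$.

**The noise condition.** There is nothing to check if $\alpha=0$. Otherwise let $s\in X\cup\{0\}$, and let $p,q$ be the two masses of one of the first three groups. By the definition of $I$, we have $\sqrt q\notin(h,h+2\kappa)$. Since $\sqrt p=h+\kappa\le2h$, it follows that $|p-q|\ge h\kappa$.

If $\sqrt q\le4h$, then (12) gives $p+q\le20h^2\le20|p-q|^\alpha$. If $\sqrt q>4h$, then $q>4p$ and $p+q\le\frac53|p-q|\le20|p-q|^\alpha$. The inequality is preserved when both masses are multiplied by a number in $[0,1]$, so it also holds for any subset of the cube. The sink is noiseless. Summing over the four groups proves (1) with $A=61$.

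**Monotonicity.** In the first three groups, $\theta=(p-q)/(p+q)$ is decreasing in $q$, and $p$ is the same. At the sink, $\theta=-1$.

For $s=0$, the index $\langle e_i,x\rangle$ orders the groups as sink, cube, and then both sites. The value of $\theta$ is negative on the cube, and it is positive and equal at the two sites. So $P_{i,0}$ is $B_i$-monotone.

For $s\ge4\kappa$, we have $4h\kappa+4\kappa^2\le2hs$, and therefore
$$
(h-s)^2\le(h+2\kappa)^2+s^2\le(h+s)^2.
$$
For any $l\in[k]$, consider the index $\langle e_{k+1}+e_l/4,x\rangle$. It equals $-2$ at the sink, lies in $[-1,-5/8]$ at the lower site, equals $\pm1/4$ on the cube, and is at least $1$ at the upper site. So $\theta$ is a nondecreasing function of this index. For $s\le-4\kappa$, the same argument applies with $-e_{k+1}$ in place of $e_{k+1}$. Thus for $s\in X$, the task $P_{i,s}$ is $B_l$-monotone for every $l\in[k]$.

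In each case a threshold on the index is a Bayes classifier, so these tasks are also admissible for the stated representations.

**The excess error.** Suppose a halfspace with normal $w$ labels both sites positive and the whole cube negative. Then
$$
\tfrac32w_i-|w_{k+1}|>\sum_{l\le k}|w_l|,
$$
which implies $|w_i|>\sum_{l\ne i}|w_l|$. Under $P_{i,0}$, each site and each vertex has $\nu$-mass at least $\delta:=2^{-k}h\kappa$. Hence $\Delta(P_{i,0},B)\ge\delta$ for all $B\in\mathcal B_i$.

**The measures.** For $i\in[k]$, set
$$
\Pi_i=[P_{i,0}],\qquad\Sigma_i=\int[P_{i,s}]\,d\sigma(s).
$$
For the last coordinate, set $B_{k+1}=B_1$ and $\Pi_{k+1}=\Sigma_{k+1}=[P^\circ]$. Here $P^\circ$ is uniform on the point $\frac32e_{k+1}$, labeled $+1$, and the vertices of $\{\pm1\}^{k+1}$, labeled $-1$.

The task $P^\circ$ is noiseless and monotone in $\langle e_{k+1},x\rangle$, so it is admissible and monotone for every $B_l$. A halfspace that fits it has $\frac32w_{k+1}>\|w\|_1$. Hence $\Delta(P^\circ,B)\ge2^{-k-2}\ge\delta$ for all $B\in\mathcal B_{k+1}$.

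Conditions 1–3 of Lemma 7 now hold with $K=2e^{10}$. Condition 4 follows from (6) for large $n_0$, since $t\ge n$. By Lemma 7 and (12),
$$
\mathcal R_{\rm mon}(n,t)\ge c\,\delta\ge c\,(nL)^{-1/(2-\alpha)}. \qquad∎
$$
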